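# Block orthogonal matching pursuit with a sensing dictionary and oblique projection: the exact iteration exponent

Claude

*Autonomous unpublished manuscript*

Huang et al. (2011) proposed a coherence condition for the recovery of block $K$-sparse signals by block orthogonal matching pursuit (BOMP) with a sensing dictionary. We show that their algorithm can stall under this condition, and that an oblique projection in the residual update repairs it. For the repaired algorithm, we replace the coherence condition by any fixed bound $\theta\in(0,1)$ on the restricted biorthogonality constant. Put $q=\pi/(2\arccos\theta)$. If the bound holds at a suitable order $O(K^q)$, then $O(K^q)$ iterations recover every block $K$-sparse signal, and some pairs of dictionaries require this many. Thus the linear iteration bound known for orthogonal matching pursuit does not extend to this algorithm. A variant that selects an adaptive number of blocks at each step needs only $O(K)$ blocks in total. It assumes only that the principal submatrices of the cross Gram matrix with $O(K)$ blocks have their singular values in a fixed compact interval of $(0,\infty)$.

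**Key words:** Block-sparsity, sensing dictionary, oblique projection, restricted biorthogonality, exact recovery.

## INTRODUCTION

Greedy algorithms recover a sparse vector $x$ from $y=\Phi x$ by building its support step by step. Tropp (2004) gave a coherence condition under which orthogonal matching pursuit (OMP) makes no wrong selection. Eldar et al. (2010) extended it to block-sparse vectors and BOMP. Schnass and Vandergheynst (2008) proposed correlating the residual with a second matrix $\Psi$, the sensing dictionary. Huang et al. (2011) combined the two ideas. For redundant dictionaries, their condition requires a number of measurements that is quadratic in the sparsity $K$.

More is known when $\Psi=\Phi$. The sharp restricted isometry condition for recovery in $K$ steps is $\delta_{K+1}<1/\sqrt{K+1}$ (Mo, 2015; Wen et al., 2019). Zhang (2011) proved that a constant isometry bound suffices if OMP runs for $O(K)$ steps, and Wang and Shim (2016) reduced the number of steps to $\lceil 2.8K\rceil$ for a small enough bound. The proofs of these linear bounds use the decrease of the residual norm, which is not available for a general sensing dictionary.

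The closest earlier work is that of Lee et al. (2013). They introduced the restricted biorthogonality constants $\theta_s$ and the oblique residual update used below, for blocks of length one. Their uniform guarantee for oblique matching pursuit requires $\theta_{K+1}<1/(2\sqrt K)$. They obtained constant thresholds for other algorithms, such as oblique subspace pursuit, which also discard indices.

In this paper, we determine the worst-case order of the number of iterations of oblique BOMP for every fixed bound $\theta\in(0,1)$ on the restricted biorthogonality constants. It is $K^{\pi/(2\arccos\theta)}$ (Theorems 2 and 3). We then show that an adaptive selection rule restores a linear bound, under a hypothesis that requires no positivity of $\Psi^H\Phi$ (Theorem 4). The guarantee claimed by Huang et al. (2011) is retained, in corrected form, in Theorem 1.

## BLOCK-SPARSE MODEL AND BOMP

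Let $\Phi,\Psi\in\mathbb C^{d\times Np}$ each consist of $N$ blocks of $p$ columns, and put $G=\Psi^H\Phi$. We write $v[i]$ for the $i$-th block of a vector and $G[i,j]$ for the $(i,j)$-th block of $G$. For sets $T,T'$ of block indices, $v_T$, $\Phi_T$ and $G_{T,T'}$ are the corresponding restrictions. Restrictions of vectors are extended by zero when needed. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Throughout, $S=\{i:x[i]\ne0\}$ has at most $K$ elements, and $y=\Phi x$ unless noise is mentioned.

The algorithm of Huang et al. (2011) starts from $r_0=y$ and $E_0=\emptyset$. At step $k$, it adds an index maximizing $\|\Psi[i]^Hr_{k-1}\|$ to $E_{k-1}$, obtaining $E_k$. It then takes $r_k$ to be the component of $y$ orthogonal to the range of $\Phi_{E_k}$. Ordinary BOMP is the case $\Psi=\Phi$.

Their analysis implicitly assumes that the diagonal entries of $G$ equal 1. Let $\tilde\mu_B=p^{-1}\max_{i\ne j}\|G[i,j]\|$, and let $\tilde\upsilon$ be the largest modulus of an off-diagonal entry of a block $G[i,i]$. Their recovery condition is equivalent to

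$$(2K-1)p\tilde\mu_B+(p-1)\tilde\upsilon<1. \tag{1}$$

This condition is restrictive. It gives $\|G[i,i]\|\le2$ and $\|G[i,j]\|\le1/(2K-1)$ for $i\neq j$. Since $G$ has rank at most $d$,

$$(Np)^2=|\operatorname{tr}G|^2\le d\|G\|_F^2\le d\left(4Np+\frac{N^2p}{(2K-1)^2}\right).$$

Hence, if $Np\ge8d$, no sensing dictionary satisfies (1) unless

$$d\ge p(2K-1)^2/2. \tag{2}$$

Condition (1) also needs a correction. It ensures that each selected index lies in $S$, but not that the index is new.

**Example.** Let $p=1$, $K=3$, $0<\epsilon<1/5$, and choose $t\in(0,\pi/2)$ with $\sin t=\epsilon/2$. Take the unit atoms

$$\phi_1=(1,0,0,0)^T,\quad\phi_2=(\cos t,\sin t,0,0)^T,\quad\phi_3=(0,\tfrac45,\tfrac35,0)^T,\quad\phi_4=(0,0,0,1)^T.$$

Let $G$ be the identity with its $(4,2)$ entry changed to $\epsilon$, and put $\Psi^H=G\Phi^{-1}$. Then (1) holds. For $x=(100,10,1,0)^T$, the vectors $\Psi^Hr_k$ for $k=0,1,2$ are

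$$(100,10,1,10\epsilon)^T,\qquad(-10\cos t,10,1,10\epsilon)^T,\qquad\left(\tfrac{8\cos t}{5\epsilon},-\tfrac8{5\epsilon},1,-\tfrac85\right)^T.$$

The algorithm selects $1,2,2,2,\dots$ and never recovers $x$. If repetitions are forbidden, its third selection is the wrong atom 4.

## THE OBLIQUE BOMP

### An oblique version of BOMP

The difficulty disappears if the residual is made orthogonal to the selected blocks of $\Psi$, as in Lee et al. (2013). Oblique BOMP is the following algorithm.

(1) Initialization: put $E_0=\emptyset$, $x_0=0$, $r_0=y$ and $k=0$.

(2) Sensing: stop if $r_k=0$ or no index remains. Otherwise, obtain $E_{k+1}$ by adding an index $i\notin E_k$ that maximizes $\|\Psi[i]^Hr_k\|$. Ties are broken arbitrarily.

(3) Update: with $E=E_{k+1}$, put $x_{k+1}=G_{E,E}^{-1}\Psi_E^Hy$ and $r_{k+1}=y-\Phi x_{k+1}$. Increase $k$ by one and return to step (2).

For $\Psi=\Phi$, this is again ordinary BOMP. The block restricted biorthogonality constant is

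$$\theta_s=\max_{|T|\le s}\|G_{T,T}-I\|. \tag{3}$$

If $\theta_s<1$, the matrices in (3) are invertible, and we define

$$\varphi_s=\sup\{|\arg u^HGu|:\ u\ne0\text{ is block }s\text{-sparse}\}.$$

Since $u^HGu/\|u\|^2$ lies within $\theta_s$ of 1, we have $\varphi_s\le\arcsin\theta_s$. If $G$ is Hermitian, then $\varphi_s=0$. No normalization of $\Phi$ or $\Psi$ is assumed unless it is stated.

We use the notation

$$e_k=x-x_k,\qquad c_k=\Psi^Hr_k=Ge_k,\qquad B_k=E_{k+1}\setminus E_k,$$

$$S_k=S\setminus E_k,\qquad\sigma_k=\|x_{S_k}\|,\qquad h_k=\sigma_k^{-2}\sum_{i\in S_k}\|x[i]\|\quad(\text{if }\sigma_k>0).$$

The sequence $\sigma_k$ is nonincreasing, and the update gives $(c_k)_{E_k}=0$. If $G_{T,T}$ is invertible for $T=S\cup E_k$, the three statements $\sigma_k=0$, $r_k=0$ and $x_k=x$ are equivalent. Indeed, each of the first two gives $G_{T,T}e_k=0$.

### Exact recovery conditions

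We begin with three lemmas. In the first two, $A$ is a square matrix with

$$\|A-I\|\le\theta<1,\qquad|\arg u^HAu|\le\varphi<\pi/2\quad\text{for all }u\ne0. \tag{4}$$

We write $\kappa=(1+\theta)/(1-\theta)$ and $\lambda=2\varphi/\pi$.

**Lemma 1:** Principal submatrices and Schur complements of $A$ satisfy (4).

**Proof:** The claim for principal submatrices is immediate. Let $\Sigma$ be a Schur complement. Given $v$, choose $w$ so that $u=(w,v)$ satisfies $Au=(0,\Sigma v)$. Then $v^H\Sigma v=u^HAu$, which gives the angle bound. Moreover,

$$\|w\|^2+\|(\Sigma-I)v\|^2=\|(A-I)u\|^2\le\theta^2(\|w\|^2+\|v\|^2),$$

so $\|(\Sigma-I)v\|\le\theta\|v\|$. ∎

The same calculation applies to $u=e_k$. If $\theta_s\le\theta<1$, $T\supseteq S\cup E_k$ and $|T|\le s$, then $\|(c_k-e_k)_T\|\le\theta\|e_k\|$ and $(c_k)_{E_k}=0$. Therefore

$$\|(c_k-x)_{T\setminus E_k}\|\le\theta\sigma_k. \tag{5}$$

Feischl (2022) showed that the growth of LU factors can replace Pythagoras' identity in the analysis of nonsymmetric Galerkin methods. We use this idea with an explicit exponent. Conjugation by a diagonal unitary matrix, used in the next proof, is a classical device for triangular truncation (Bhatia, 2000).

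**Lemma 2:** Partition the indices of $A$ into $m$ groups. Write $A=LU$, where $L$ is block lower triangular with identity diagonal blocks and $U$ is block upper triangular. Then

$$\|L^{-1}\|^2\le2.72\,\kappa\,(2m)^\lambda. \tag{6}$$

**Proof:** The factorization exists by Lemma 1. We may assume $m\ge2$ and, by a limiting argument, $\varphi>0$.

The matrix $M=L^{-1}AL^{-H}=UL^{-H}$ is block upper triangular. Its diagonal blocks are those of $U$, which are Schur complements in principal submatrices of $A$. By Lemma 1, their norms are at most $1+\theta$. Fix a unit vector $u=(u_1,\dots,u_m)$ and consider

$$F(z)=\sum_{i\le j}z^{j-i}u_i^HM_{ij}u_j.$$

This polynomial has degree at most $m-1$, and $|F(0)|\le1+\theta$.

For $|z|=1$, we have $F(z)=w^HAw$ with $w=L^{-H}(z^ju_j)_{j=1}^m$. Thus $\operatorname{Re}F>0$ and $|\arg F|\le\varphi$ on the unit circle. By convexity and the Poisson formula, both properties hold in the disc.

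It follows that $f=F^{1/\lambda}$ is analytic in the disc and has nonnegative real part. By Carathéodory's inequality, its Taylor coefficients of positive order have modulus at most $2|f(0)|$. Hence

$$|F(z)|\le(1+\theta)\left(\frac{1+r}{1-r}\right)^\lambda\qquad\text{for }|z|=r<1.$$

The maximum principle for $F(z)/z^{m-1}$ on $|z|\ge r$ gives $|F(1)|\le r^{1-m}\max_{|z|=r}|F(z)|$. Take $r=1-1/m$, so that $r^{1-m}<2.72$. Then

$$(1-\theta)\|L^{-H}u\|^2\le|F(1)|\le2.72(1+\theta)(2m)^\lambda.\qquad∎$$

The next lemma removes all dependence on the magnitudes of the blocks of $x$. Its proof is the usual proof of Doob's $L^2$ maximal inequality. It holds for any increasing sequence of sets $E_k$ starting from $\emptyset$.

**Lemma 3:** Suppose that $\sigma_{n-1}>0$, and that $w_0,\dots,w_{n-1}\ge0$ satisfy $\sum_{j=k}^{n-1}w_j\le D\sigma_k^2$ for every $k<n$. Then

$$\sum_{k<n}h_k^2w_k\le4DK.$$

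**Proof:** Put $H_k=\max_{j\le k}h_j$, $H_{-1}=0$ and $Q=\sum_{k<n}(H_k^2-H_{k-1}^2)\sigma_k^2$. Summation by parts gives

$$\sum_{k<n}h_k^2w_k\le\sum_{k<n}(H_k^2-H_{k-1}^2)\sum_{j=k}^{n-1}w_j\le DQ.$$

For $i\in S$, let $k(i)$ be the last $k<n$ with $i\in S_k$. Then $Q=\sum_{i\in S}\|x[i]\|^2H_{k(i)}^2$.

Whenever $H_k>H_{k-1}$, we have $H_k=h_k$. Thus $H_k^2-H_{k-1}^2\le2h_k(H_k-H_{k-1})$ for every $k$, and

$$Q\le2\sum_{k<n}(H_k-H_{k-1})\sum_{i\in S_k}\|x[i]\|=2\sum_{i\in S}\|x[i]\|H_{k(i)}\le2\sqrt{KQ}.$$

Hence $Q\le4K$. ∎

We first treat recovery without wrong selections.

**Theorem 1:** Oblique BOMP recovers every block $K$-sparse vector in at most $K$ iterations under either of the following conditions:

(a) the diagonal entries of $G$ equal 1 and (1) holds;

(b) $\theta_{K+1}<1/\sqrt{K+1}$.

**Proof:** In case (a), $\theta_K\le(p-1)\tilde\upsilon+(K-1)p\tilde\mu_B<1$, so $\theta_K<1$ in both cases. Suppose that $E_k\subsetneq S$, write $e=e_k\ne0$ and $c=c_k$, and let $j\notin S$. It suffices to find $i\in S$ with $\|c[i]\|>\|c[j]\|$, because such an $i$ cannot lie in $E_k$.

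In case (a), let $e[i]$ be a block of $e$ of largest norm. Then

$$\|c[i]\|\ge\big(1-(p-1)\tilde\upsilon-(K-1)p\tilde\mu_B\big)\|e[i]\|>Kp\tilde\mu_B\|e[i]\|\ge\|c[j]\|.$$

In case (b), put $\theta=\theta_{K+1}$. We have $c_S\ne0$ and $\|c_S-e\|^2+\|c[j]\|^2\le\theta^2\|e\|^2$. Maximizing a quadratic in $\|e\|$ gives

$$\|c[j]\|^2\le\theta^2\|e\|^2-(\|e\|-\|c_S\|)^2\le\frac{\theta^2}{1-\theta^2}\|c_S\|^2<\frac{\|c_S\|^2}K\le\max_{i\in S}\|c[i]\|^2.\qquad∎$$

The main result allows wrong selections, and the bound on $\theta$ no longer has to decrease with $K$.

**Theorem 2:** Let $0\le\theta<1$ and $0\le\varphi\le\arcsin\theta$, and put

$$\kappa=\frac{1+\theta}{1-\theta},\qquad q=\frac\pi{\pi-2\varphi},\qquad n=\left\lceil\tfrac12(22\kappa^3K)^q\right\rceil. \tag{7}$$

If $\theta_{K+n}\le\theta$ and $\varphi_{K+n}\le\varphi$, then oblique BOMP recovers every block $K$-sparse vector in fewer than $n$ iterations. For $\varphi=\arcsin\theta$, the second hypothesis follows from the first, and $q=\pi/(2\arccos\theta)$.

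**Proof:** Suppose that recovery has not occurred after $n-1$ iterations. Then $\sigma_{n-1}>0$ and the $n$-th iteration is performed. For $k<n$, put

$$\tau_k=\|(c_k)_{B_k}\|=\max_i\|c_k[i]\|.$$

Inequality (5) holds with $T=S\cup E_n$. It gives

$$(1-\theta)\sigma_k^2\le\operatorname{Re}\,x_{S_k}^H(c_k)_{S_k}\le\tau_kh_k\sigma_k^2,$$

so that

$$h_k\tau_k\ge1-\theta. \tag{8}$$

For an upper bound, fix $k<n$ and put $W=E_n\setminus E_k$. Let $A$ be the Schur complement of $G_{E_k,E_k}$ in $G_{E_n,E_n}$. It satisfies (4) by Lemma 1. Factor $A=LU$ with respect to the groups $B_k,\dots,B_{n-1}$. We claim that

$$\big(L^{-1}(c_k)_W\big)_{B_j}=(c_j)_{B_j}\qquad(k\le j<n). \tag{9}$$

The vector $v=x_j-x_k$ is supported on $E_j$, and $Gv=c_k-c_j$ vanishes on $E_k$. Therefore $(c_k-c_j)_W=Av_W$, that is,

$$L^{-1}(c_k)_W-L^{-1}(c_j)_W=Uv_W.$$

The right side vanishes on $B_j$, because $v_W$ is supported on earlier groups and $U$ is upper triangular. The vector $(c_j)_W$ vanishes on those earlier groups, so $L^{-1}$ leaves its $B_j$ component unchanged. This proves (9).

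By (5), $\|(c_k)_W\|\le(1+\theta)\sigma_k$. Lemma 2 and (9) now yield

$$\sum_{j=k}^{n-1}\tau_j^2\le2.72\,\kappa\,(2n)^\lambda(1+\theta)^2\sigma_k^2. \tag{10}$$

Apply Lemma 3 with $w_k=\tau_k^2$. Together with (8), it gives

$$n(1-\theta)^2\le\sum_{k<n}h_k^2\tau_k^2\le10.88\,\kappa\,(2n)^\lambda(1+\theta)^2K.$$

Thus $(2n)^{1-\lambda}<22\kappa^3K$. Since $1-\lambda=1/q$, this contradicts (7). ∎

**Corollary 1:** Assume the hypotheses of Theorem 2, with 22 replaced by 200 in (7). Let $y=\Phi x+\zeta$, where $x$ is block $K$-sparse and $\|\Psi_T^H\zeta\|\le\eta$ whenever $|T|\le K+n$. Run oblique BOMP for $n$ iterations, or until it stops. Its output $\hat x$ satisfies

$$\|x-\hat x\|\le3\eta/(1-\theta)^2.$$

**Proof:** Now $c_k=Ge_k+\Psi^H\zeta$. For the sets $T$ allowed in (5) with $s=K+n$,

$$\|(c_k-e_k)_T\|\le\theta\|e_k\|+\eta. \tag{11}$$

If the algorithm stops with $r_k=0$, this gives the claim at once.

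While $\sigma_k>2\eta/(1-\theta)$, the right side of (11) is at most $\theta'\|e_k\|$, where $\theta'=(1+\theta)/2$. Then (5) holds with $\theta'$ in place of $\theta$. Identity (9) and Lemma 2 are unaffected by the noise. Since $(1+\theta')/(1-\theta')\le3\kappa$ and $9\cdot22<200$, the proof of Theorem 2 shows that $\sigma_k\le2\eta/(1-\theta)$ at the last iterate.

Finally, (11) gives $\|(e_k)_{E_k}\|\le\theta\|e_k\|+\eta$. Hence $\|e_k\|\le(\sigma_k+\eta)/(1-\theta)$, and the claim follows. ∎

Theorem 1(a) is the corrected form of the guarantee of Huang et al. (2011). Theorem 1(b) improves the threshold $1/(2\sqrt K)$ of Lee et al. (2013). It is sharp already for $\Psi=\Phi$ (Mo, 2015; Wen et al., 2019).

Theorem 2 concerns larger index sets than (1), so it complements Theorem 1. It gives $O(K^{3/2})$ iterations for $\theta=1/2$, and a subquadratic bound for every fixed $\theta<1/\sqrt2$. Since $q\le1/(1-\theta)$, it gives $O(K)$ iterations when $\theta\le1/(2\ln3K)$. For Hermitian $G$, we may take $\varphi=0$ and obtain a linear bound of the type proved by Zhang (2011). We claim no improvement of the known constants in that case.

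### Optimality of the exponent

The example below is built from Toeplitz matrices with a power singularity, of the kind familiar from the Fisher–Hartwig theory.

**Theorem 3:** Let $0<\varphi<\pi/2$, $q=\pi/(\pi-2\varphi)$ and $K,p\ge1$. Put

$$n=\left\lfloor\frac12\left(\frac{\varphi^2\cos^2\varphi}{2\pi^2}K\right)^q\right\rfloor. \tag{12}$$

There are real dictionaries with $\theta_s\le\sin\varphi$ and $\varphi_s\le\varphi$ for every $s$, and a block $K$-sparse vector, such that the first $n$ blocks selected by oblique BOMP all lie outside $S$.

**Proof:** We may assume $n\ge1$. It suffices to treat $p=1$, since we can then replace $G$ by $G\otimes I_p$ and $x$ by its tensor product with a unit vector.

*Construction.* Put $\gamma=\varphi/\pi<1/2$, and write

$$g(z)=(1-z)^{-\gamma}=\sum_{j\ge0}g_jz^j,\qquad(1-z)^\gamma=\sum_{j\ge0}\ell_jz^j.$$

The function $g$ belongs to $H^2$. Its coefficients are positive and strictly decreasing, and for $j\ge1$,

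$$g_j=\frac\gamma j\prod_{i=1}^{j-1}\left(1+\frac\gamma i\right)\ge\frac\gamma j\prod_{i=1}^{j-1}\left(1+\frac1i\right)^\gamma=\gamma j^{\gamma-1}. \tag{13}$$

Also $\ell_0=1$, $\ell_j<0$ for $j\ge1$, and $\sum_{j\ge1}|\ell_j|=1$.

Let $R=(g_{i-j})$ and $L=R^{-1}=(\ell_{i-j})$ be lower triangular Toeplitz matrices, indexed by $0,\dots,n-1$. Define

$$A=\cos\varphi\,LR^T,\qquad t_j=\frac{\cos\varphi}{\sqrt n}\sum_{m=1}^ng_{j+m},\qquad b=Lt.$$

With $\xi=K^{-1/2}(1,\dots,1)^T\in\mathbb R^K$, put

$$G=\begin{pmatrix}A&b\xi^T\\0&I_K\end{pmatrix},\qquad x=\begin{pmatrix}0\\\xi\end{pmatrix},\qquad\Phi=I,\qquad\Psi=G^T.$$

*The bound on $\theta_s$.* We show that $\|G-I\|\le\sin\varphi$, which gives both bounds in the theorem. This amounts to

$$\Delta:=\sin^2\varphi\,\|w\|^2-\|(A^T-I)w\|^2\ge(b^Tw)^2\qquad(w\in\mathbb R^n). \tag{14}$$

Write $w=R^Tu$. Then $A^Tw=\cos\varphi\,Ru$ and $b^Tw=t^Tu$. Expanding gives

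$$\Delta=2\cos\varphi\,u^TR^2u-\cos^2\varphi\,(\|Ru\|^2+\|R^Tu\|^2). \tag{15}$$

Let $\hat u(z)=\sum_ju_jz^j$ and $\Omega=\int|g\hat u|^2$, with normalized integration over the unit circle. The matrix $R^2$ is the Toeplitz matrix of $g^2$, and $|\arg g^2|\le\varphi$ on the circle. Hence

$$u^TR^2u=\int\operatorname{Re}(g^2)|\hat u|^2\ge\Omega\cos\varphi.$$

The entries of $Ru$ and $R^Tu$ are the Fourier coefficients of orders $0,\dots,n-1$ of $g\hat u$ and $\bar g\hat u$, respectively. For $m\ge1$, the coefficient of order $-m$ of $\bar g\hat u$ is $v_m=\sum_jg_{j+m}u_j$. Bessel's inequality gives

$$\|Ru\|^2\le\Omega,\qquad\|R^Tu\|^2+\sum_{m=1}^nv_m^2\le\Omega.$$

Substituting into (15), we obtain

$$\Delta\ge\cos^2\varphi\sum_{m=1}^nv_m^2\ge\frac{\cos^2\varphi}n\Big(\sum_{m=1}^nv_m\Big)^2=(t^Tu)^2.$$

This proves (14).

*The selections.* The sequence $t_j$ is decreasing. By (13) and (12), for $0\le j<n$,

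$$t_j^2>n\cos^2\varphi\,g_{2n}^2\ge\tfrac12\gamma^2\cos^2\varphi\,(2n)^{2\gamma-1}\ge1/K. \tag{16}$$

Suppose that $E_k=\{0,\dots,k-1\}$ with $k<n$. Regard $x_k$ as a vector in $\mathbb R^n$. Then

$$c_k=(Lt',\xi),\qquad t'=t-\cos\varphi\,R^Tx_k.$$

Since $R^T$ is upper triangular, $t'_j=t_j$ for $j\ge k$. Since $Lt'$ vanishes on $E_k$ and $L$ is unit lower triangular, $t'_j=0$ for $j<k$. Consequently $c_k[k]=t_k$, while for $k<j<n$,

$$c_k[j]=t_j-\sum_{i=k}^{j-1}|\ell_{j-i}|t_i\in(-t_k,t_k).$$

The entries of $c_k$ on $S$ equal $K^{-1/2}$, which is less than $t_k$ by (16). Thus $k$ is the unique next selection, and the theorem follows by induction. ∎

Theorems 2 and 3 show that the worst-case number of iterations has exact order $K^{\pi/(\pi-2\varphi)}$, for every fixed $\theta<1$ and $0<\varphi\le\arcsin\theta$. In particular, no positive bound on $\theta_s$ that is independent of $K$ guarantees recovery in $O(K)$ iterations, even if it holds at all orders. This worst case is taken over the pairs allowed in Theorem 2, for which $G$ need not have unit diagonal.

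### Selecting several blocks at a step

A linear bound can be restored by letting the residual determine how many blocks are added. The rule below adapts the bulk criterion of Dörfler (1996), whose complexity for adaptive wavelet methods was studied by Gantumur et al. (2007).

Let $\|c\|_{(b)}$ be the Euclidean norm of the $b$ largest blocks of $c$, and fix $\chi\ge1$. *Bulk BOMP* has the same update as oblique BOMP. At its sensing step, it finds the least $b$ such that

$$\|c_k\|_{(b)}\ge\frac1{4\chi^2}\|c_k\|_{(K)}, \tag{17}$$

and takes $B_k$ to be the indices of the $b$ largest blocks of $c_k$. Clearly $b\le K$. If $c_k\ne0$, minimality ensures that these blocks are nonzero, and hence new.

**Theorem 4:** Put

$$\omega=\sqrt{1-\chi^{-2}},\qquad\nu=\log_2(1+\omega)<1,\qquad m=\left\lceil(2^{12}\chi^{10})^{1/(1-\nu)}\right\rceil,\qquad C=136\chi^2m.$$

Suppose that, for some $\beta>0$, all singular values of all matrices $G_{T,T}$ with $|T|\le(C+2)K$ lie in $[\beta/\chi,\beta]$. Then bulk BOMP recovers every block $K$-sparse vector after selecting at most $CK$ blocks.

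**Proof:** Rescaling $\Psi$ does not change the iterates, so let $\beta=1$. Suppose that $\sigma_{n-1}>0$ and $|E_{n-1}|\le CK$. We show that $|E_n|\le CK$. This proves the theorem by induction, since each iteration before recovery adds a new block. All index sets below have at most $(C+2)K$ elements.

On vectors supported on $T=S\cup E_n$, define

$$P_ju=G_{E_j,E_j}^{-1}G_{E_j,T}u\qquad(0\le j\le n),$$

with $P_0=0$. These projections satisfy $\|P_j\|\le\chi$, $P_iP_j=P_{\min(i,j)}$ and $x_j=P_jx$. For $k<n$, we have $e_k=(I-P_k)x_{S_k}$, and therefore

$$\|c_k\|_{(K)}\le\|e_k\|\le2\chi\sigma_k. \tag{18}$$

*The size of one selection.* Put $b=\lceil16\chi^2h_k^2\sigma_k^2\rceil$. Since $h_k\sigma_k\ge1$, we have $b\le17\chi^2h_k^2\sigma_k^2$. Let $J$ index the $b$ largest blocks of $x_{S_k}$, with $J=S_k$ if $b\ge|S_k|$. Each remaining block has norm at most $h_k\sigma_k^2/b$, so

$$\|x_{S_k\setminus J}\|^2\le(h_k\sigma_k^2)^2/b\le\sigma_k^2/(16\chi^2).$$

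With $V=E_k\cup J$, we have $(c_k)_V=G_{V,V}(e_k)_V+G_{V,S_k\setminus J}\,x_{S_k\setminus J}$. Since $c_k$ vanishes on $E_k$, it follows that

$$\|(c_k)_J\|\ge\frac{\|x_J\|}\chi-\|x_{S_k\setminus J}\|\ge\frac{\sigma_k}\chi-2\|x_{S_k\setminus J}\|\ge\frac{\sigma_k}{2\chi}.$$

By (18), the number $|J|\le K$ satisfies (17). Hence

$$|B_k|\le17\chi^2h_k^2\sigma_k^2,\qquad\|(c_k)_{B_k}\|\ge\frac{\sigma_k}{8\chi^3}. \tag{19}$$

Moreover, $G(x_{k+1}-x_k)$ agrees with $c_k$ on $B_k$. Thus

$$\|x_{k+1}-x_k\|\ge\sigma_k/(8\chi^3). \tag{20}$$

*Geometric decay.* We need the relaxed quasi-orthogonality of Feischl (2022). We include a short proof through the adjoint projections; for this approach, see Gantumur (2026).

Let $k+m\le n$. For $k\le j<k+m$, put $D_j=P_{j+1}-P_j$ and $v_j=D_j^HD_je_k$. Then $D_je_k=x_{j+1}-x_j$ and $\|D_j\|\le2\chi$.

Let $u$ be a sum of vectors $v_i$ with $i<l$, and let $v$ be a sum of vectors $v_j$ with $j\ge l$. Then $P_l^H(u+av)=u$ for every scalar $a$, so $\|u\|\le\chi\|u+av\|$. Minimizing over $a$ gives $|u^Hv|\le\omega\|u\|\|v\|$. Hence

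$$\|u+v\|^2\le(1+\omega)(\|u\|^2+\|v\|^2).$$

Put $X=\sum_{j=k}^{k+m-1}\|D_je_k\|^2$. Repeated bisection of the range of $j$ gives

$$\Big\|\sum_jv_j\Big\|^2\le(1+\omega)^{\lceil\log_2m\rceil}\sum_j\|v_j\|^2\le8\chi^2m^\nu X.$$

Since $X=e_k^H\sum_jv_j$, the Cauchy–Schwarz inequality and (18) yield $X\le32\chi^4m^\nu\sigma_k^2$. On the other hand, (20) gives $X\ge m\sigma_{k+m-1}^2/(64\chi^6)$. By the choice of $m$,

$$\sigma_{k+m-1}^2\le2^{11}\chi^{10}m^{\nu-1}\sigma_k^2\le\sigma_k^2/2.$$

Since $\sigma_j$ is nonincreasing, we conclude that $\sum_{j=k}^{n-1}\sigma_j^2\le2m\sigma_k^2$ for every $k<n$.

*Counting.* Lemma 3 with $w_k=\sigma_k^2$, together with (19), gives

$$|E_n|\le17\chi^2\sum_{k<n}h_k^2\sigma_k^2\le136\chi^2mK=CK.\qquad∎$$

The hypothesis holds with $\chi=(1+\theta)/(1-\theta)$ whenever $\theta_{(C+2)K}\le\theta<1$. In particular, it holds for the pairs in Theorem 3, on which single-block selection is superlinear. It also allows indefinite matrices $G_{T,T}$. The constant $C$ is large and has not been optimized, but it depends only on $\chi$.

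## CONSTRUCTING SENSING DICTIONARIES

The following family illustrates the gain over (2). The sensing dictionary is a dual system of the kind used by Lee et al. (2013).

Let $Z\in\mathbb R^{d\times Np}$ have independent $\mathcal N(0,1/d)$ entries. Let $\Lambda\in\mathbb R^{Np\times Np}$ be a fixed invertible matrix with condition number $\varrho$, and let $M\in\mathbb C^{d\times d}$ be any invertible matrix. Put

$$\Phi=MZ\Lambda,\qquad\Psi=M^{-H}Z\Lambda^{-T}.$$

The blocks of $\Phi$ can be arbitrarily coherent, because $M$ is unrestricted. The matrix $G=\Lambda^{-1}Z^TZ\Lambda$ is in general not Hermitian.

**Proposition 1:** Let $0<\theta,\delta<1$ and let $s\geq1$ be an integer. If

$$d\ge72\varrho^2\theta^{-2}\big(s(p+\ln N)+\ln(2/\delta)\big),$$

then $\theta_s\le\theta$ with probability at least $1-\delta$.

**Proof:** Put $\epsilon=\theta/\varrho$. For $|T|=\min(s,N)$, let the columns of $Q$ be a real orthonormal basis of the span of the columns of $\Lambda_T$ and $(\Lambda^{-T})_T$. Their number $l$ is at most $2sp$.

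With probability at least $1-2\exp(-da^2/2)$, the singular values of $ZQ$ lie within $\sqrt{l/d}+a$ of 1 (Davidson and Szarek, 2001). Take $a=\epsilon/6$, and note that $\sqrt{l/d}\le\epsilon/6$. On this event, $\|Q^T(Z^TZ-I)Q\|\le\epsilon$. For unit vectors $u,v$ supported on $T$, it follows that

$$|v^H(G-I)u|=|(\Lambda^{-T}v)^H(Z^TZ-I)\Lambda u|\le\epsilon\varrho=\theta.$$

A union bound over at most $N^s$ sets completes the proof. ∎

Fix $\varrho$ and $\delta$. Theorem 2 with $\theta=1/(2\ln3K)$ shows that oblique BOMP recovers all block $K$-sparse vectors in $O(K)$ iterations from

$$d=O\big(K\ln^2(3K)\,(p+\ln N)\big)$$

measurements. Theorem 4 with $\theta=1/2$ and $\chi=3$ reduces this to $d=O(K(p+\ln N))$ for bulk BOMP. By (2), the coherence condition requires order $pK^2$ measurements whenever $Np\ge8d$.

## Conclusions

With an oblique residual update, BOMP with a sensing dictionary satisfies the coherence guarantee of Huang et al. (2011). It also succeeds under any fixed bound $\theta\in(0,1)$ on the restricted biorthogonality constant of the order given in Theorem 2. The worst-case number of iterations then has exact order $K^{\pi/(2\arccos\theta)}$. The excess over linear growth is governed by the angle of the restricted numerical range of $\Psi^H\Phi$. Adaptive selection of several blocks removes this excess whenever the principal submatrices of the order given in Theorem 4 are uniformly well conditioned.
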